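\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amssymb, amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{ques}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\title[An almost isometric Busemann--Petty theorem]{Sections of dilates and an almost isometric Busemann--Petty theorem for even log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\mu$ be a probability measure on $\R^n$, $n\ge3$, with an even $\log$-concave density, and let $K,L$ be symmetric convex bodies. We prove that if the central hyperplane sections of $K$ and of $2K$ have measure at most those of $L$ and of $2L$, then $\mu(K)\le\mu\big((1+C\sqrt{\ln n/n})L\big)$. Without the dilate, even the factor $1.01$ fails in arbitrarily high dimensions. In this asymptotic sense, comparing dilates, as proposed by V.~Milman, does change the answer to the Busemann--Petty problem. The rate is optimal up to $\sqrt{\ln n}$, even if all dilates are compared. For positive rotation invariant $\log$-concave densities we obtain the optimal factor $1+C/n$, and no dilates are needed.
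\end{abstract}

\maketitle

\section{Introduction}

We work in $\R^n$, $n\ge 3$, with scalar product $\langle\cdot,\cdot\rangle$, Euclidean norm $|\cdot|$, unit ball $B_2^n$ and unit sphere $\mathbb S^{n-1}$. The volume of a set $A$ is $|A|$, and $\sigma$ is the uniform probability measure on $\mathbb S^{n-1}$. For a symmetric convex body $K=-K$ we write $\|\cdot\|_K$ for its norm and $\rho_K=1/\|\cdot\|_K$ for its radial function. A $\log$-concave measure $\mu$ will always have a $\log$-concave density $f$, and we put
$$
\mu_{n-1}(K\cap\xi^\perp)=\int_{K\cap\xi^\perp}f(x)\,dx,\qquad \mu_K(A)=\frac{\mu(A\cap K)}{\mu(K)}.
$$
Expectation and variance with respect to a probability measure $\eta$ are denoted by $\E_\eta$ and $\Var_\eta$. An even $\eta$ is isotropic if its covariance matrix $\Cov\eta$ is the identity $I$. The letters $c,C,C',\dots$ denote positive absolute constants, which may change from line to line.

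The Busemann--Petty problem \cite{BP} asks whether a symmetric convex body with smaller central hyperplane sections must have smaller volume. This is true exactly when $n\le4$; see \cite{Ga,GKS,Zh} and the references there. Zvavitch showed that the same holds for the Gaussian measure \cite{Z1}, and then for every even, positive, continuous density \cite{Z2}.

A general measure is not homogeneous, so the sections of dilates carry additional information. V.~Milman asked, for the Gaussian measure, whether the inequalities
\begin{equation}\label{hyp}
\mu_{n-1}(rK\cap\xi^\perp)\le\mu_{n-1}(rL\cap\xi^\perp),\qquad\forall\xi\in\mathbb S^{n-1},
\end{equation}
assumed for all $r>0$, imply $\mu(K)\le\mu(L)$. Zvavitch \cite{Z3} gave counterexamples for $n\ge7$. Lafi and Zvavitch \cite{LZ} posed the question for general measures. They found counterexamples for rotation invariant $\log$-concave measures when $n\ge7$, and for suitably chosen $\log$-concave measures when $n\ge5$. These examples are obtained by shrinking the bodies until $\mu$ is close to a multiple of volume. They rule out an exact comparison, but they do not tell us whether the dilates improve an approximate one.

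Approximate comparisons based on $r=1$ alone were studied by Koldobsky and Zvavitch. For arbitrary even continuous densities one has $\mu(K)\le\sqrt n\,\mu(L)$ \cite{KZ1}, and this order is sharp \cite{KZ2}. For even $\log$-concave densities, \cite{KZ1} and the solution of the slicing problem by Klartag and Lehec \cite{KL1} give
\begin{equation}\label{iso}
\mu(K)\le C_0\,\mu(L).
\end{equation}
In the case of volume, \eqref{iso} says that a dilation of $L$ by $1+C/n$ restores the Busemann--Petty inequality. For a probability measure it says much less. It is empty when $\mu(L)\ge1/C_0$, and even for small bodies $\mu(tL)$ may grow only linearly in $t$. This leads to two questions.

\begin{ques}\label{q1}
Is there a sequence $\varepsilon_n\to0$ such that, for every even $\log$-concave probability measure $\mu$ on $\R^n$ and all symmetric convex bodies $K,L$ satisfying \eqref{hyp} for all $r>0$,
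$$
\mu(K)\le\mu\big((1+\varepsilon_n)L\big)?
$$
\end{ques}

The conclusion would then hold for all pairs $tK,tL$. In other words, for a random vector $X$ with law $\mu$, the norm $\|X\|_L$ would be stochastically dominated by $(1+\varepsilon_n)\|X\|_K$.

\begin{ques}\label{q2}
Does the answer change if \eqref{hyp} is assumed only for $r=1$?
\end{ques}

We show that both answers are affirmative. Let $\psi_n\ge1$ be the Kannan--Lov\'asz--Simonovits constant, that is, the least number such that $\Var_\eta u\le\psi_n^2\,\E_\eta|\nabla u|^2$ for all isotropic $\log$-concave $\eta$ on $\R^n$ and all Lipschitz $u$. Klartag \cite{Kl} proved that $\psi_n\le C\sqrt{\ln n}$.

In Section \ref{general} we answer Question \ref{q1} with
$$
\varepsilon_n=\frac{C\psi_n}{\sqrt n}\le C'\sqrt{\frac{\ln n}{n}},
$$
using only $r=1$ and $r=2$ (Theorem \ref{main}). The main step is Lemma \ref{key}. It compares the second moments of $\mu_K$ and $\mu_L$ when $t\mapsto\mu(tK)$ grows slowly, with no lower bound on $\mu(K)$ or on the overlap of $K$ and $L$.

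In Section \ref{radial} we treat densities $e^{-\phi(|x|)}$ with $\phi$ finite, convex and nondecreasing. These include Milman's Gaussian case. Here $\varepsilon_n=C/n$ works with $r=1$ alone, and this order cannot be improved by using all dilates (Theorem \ref{rot}).

Section \ref{examples} contains two constructions for general even $\log$-concave measures. The first answers Question \ref{q2}: with $r=1$ alone, $\varepsilon_n=0.01$ fails for infinitely many $n$ (Theorem \ref{nodil}). The second shows that, even with all dilates, $\varepsilon_n\ge c/\sqrt n$ for large $n$ (Theorem \ref{sharp}). Thus our upper and lower bounds differ by the factor $\psi_n$. We do not remove this factor; the Kannan--Lov\'asz--Simonovits conjecture states that it is bounded.

\section{The case of even log-concave measures}\label{general}

\begin{theorem}\label{main}
Let $\mu$ be an even $\log$-concave probability measure on $\R^n$, and let $K,L$ be symmetric convex bodies satisfying \eqref{hyp} for $r=1$ and $r=2$. Then
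$$
\mu(K)\le\mu\left(\Big(1+\frac{C\psi_n}{\sqrt n}\Big)L\right).
$$
\end{theorem}

We write $\psi=\psi_n$ and first list the known results that we use. Let $\eta$ be an even $\log$-concave probability measure on $\R^n$. If $\Cov\eta\le6I$ and $u$ is $1$-Lipschitz, then
\begin{equation}\label{poinc}
\Var_\eta u\le6\psi^2,\qquad \E_\eta\exp\left(\frac{|u-\E_\eta u|}{C\psi}\right)\le2,
\end{equation}
by the definition of $\psi$ and a theorem of Gromov and Milman \cite{GM}. Under the same assumption,
\begin{equation}\label{thin}
\Var_\eta|x|^2\le Cn.
\end{equation}
For $\Cov\eta=6I$ this is the thin-shell theorem of Klartag and Lehec \cite{KL2}. In general, add an independent Gaussian vector with covariance $6I-\Cov\eta$, which can only increase the left-hand side.

If $\eta$ is isotropic, then its density is at most $C^n$ by the slicing theorem \cite{KL1}, and by a theorem of Paouris \cite{Pa}
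\begin{equation}\label{small}
\eta(\delta\sqrt n B_2^n)\le\delta^{c\sqrt n},\qquad 0<\delta\le c.
\end{equation}
An even $\log$-concave probability density $g$ on $\R$ with variance $s^2$ satisfies
\begin{equation}\label{hens}
1/12\le s^2g(0)^2\le1/2;
\end{equation}
see \cite{He,MP}. Finally, the inequality of Lov\'asz and Simonovits \cite{LS} states that, for a symmetric convex body $L$,
\begin{equation}\label{ls}
1-\mu(tL)\le(1-\mu(L))^{(t+1)/2},\qquad t\ge1.
\end{equation}
In particular, for $0<\varepsilon\le1$,
\begin{equation}\label{ls2}
\mu((1+\varepsilon)L)-\mu(L)\ge\frac\varepsilon2\,\mu(L)(1-\mu(L)).
\end{equation}

Condition \eqref{hyp} is preserved when one invertible linear map is applied to $\mu$, $K$ and $L$. In any such position, averaging \eqref{hyp} with $r=1$ over $\xi$ gives
\begin{equation}\label{avg}
\int_K\frac{d\mu(x)}{|x|}\le\int_L\frac{d\mu(x)}{|x|}.
\end{equation}

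The proof of Theorem \ref{main} rests on three lemmas.

\begin{lemma}\label{mom}
There are absolute constants $n_0,c_1$ with the following property. Let $\eta$ be an even $\log$-concave probability measure with $\Cov\eta\le6I$ and $R^2:=\E_\eta|x|^2\ge n/2$. Assume that $n\ge n_0$ or that $\eta$ is isotropic. Then
$$
\E_\eta(|x|/R)^{\pm k}\le C,\qquad\text{where } k=\max\{2,c_1\sqrt n/\psi\}.
$$
\end{lemma}

\begin{proof}
By \eqref{poinc}, $|R-\E_\eta|x||\le\sqrt6\psi$ and $\eta(||x|-R|\ge t)\le Ce^{-ct/\psi}$. At least $n/24$ eigenvalues of $\Cov\eta$ are $\ge1/4$. Applying \eqref{small} to the normalized marginal on the span of their eigenvectors, we get $\eta(|x|\le\delta R)\le\delta^{c\sqrt n}$ for $\delta\le c$. The two estimates together give
$$
\eta\big(|\ln(|x|/R)|\ge y\big)\le Ce^{-c_2y\sqrt n/\psi},\qquad y>0.
$$
This bounds the moments of order $\pm k$ whenever $k\le c_2\sqrt n/(2\psi)$. Choose $n_0$ so that the last quantity is at least $2$ for $n\ge n_0$, and put $c_1=\min\{c_2/2,2/\sqrt{n_0}\}$. If $3\le n<n_0$ and $\eta$ is isotropic, then $k=2$, and the assertion follows from the bound on the density.
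\end{proof}

The next lemma collects what can be obtained from $r=1$. Part (i) is \eqref{iso}. We recall its proof, which goes back to \cite{MP}, because we need the covariance estimate and allow discontinuous densities.

\begin{lemma}\label{one}
Let $\mu$ be an even $\log$-concave probability measure, let $K,L$ satisfy \eqref{hyp} for $r=1$, and put $\kappa=\mu(K)/\mu(L)$.
\begin{enumerate}
\item[(i)] We have $\Cov\mu_L\le6\kappa^{-2}\Cov\mu_K$ and $\kappa\le C_0$, where $C_0\ge1$ is an absolute constant.
\item[(ii)] If $\mu(L)\ge1/(2C_0)$, then $\mu(K)\le\mu((1+C\psi/\sqrt n)L)$.
\item[(iii)] In all cases $\mu(K)\le\mu(CL)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The density of $\langle x,\xi\rangle$ under $\mu_K$ takes the value $\mu_{n-1}(K\cap\xi^\perp)/\mu(K)$ at $0$, and similarly for $L$. So \eqref{hyp} and \eqref{hens} give the covariance estimate. Assume that $\mu_K$ is isotropic. Both densities are maximal at the origin, so the density of $\mu_L$ is at most $\kappa C^n$. Comparing with the uniform measure on a ball, we obtain
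$$
cn\kappa^{-2/n}\le\E_{\mu_L}|x|^2\le6n\kappa^{-2},
$$
which bounds $\kappa$.

(ii) Assume now that $\mu$ is isotropic. Put $u=1-\mu(L)$ and $v=1-\mu(K)$; we may suppose that $u>0$. Pass to complements in \eqref{avg}. By H\"older's inequality, Jensen's inequality and Lemma \ref{mom},
$$
C^{1/k}v^{1-1/k}\ge\int_{\R^n\setminus K}\frac{\sqrt n}{|x|}\,d\mu\ge\int_{\R^n\setminus L}\frac{\sqrt n}{|x|}\,d\mu\ge C^{-1/k}u^{1+1/k}.
$$
Since $u\le1-1/(2C_0)$, we have $C^{-2}\ge u^{C'}$. Hence $v^{k-1}\ge u^{k+1+C'}$ and, as $k\ge2$, $v\ge u^{1+C''/k}$. It remains to apply \eqref{ls} with $t=1+2C''/k$.

(iii) By (ii) we may assume that $2C_0\mu(L)\le1$. Then \eqref{ls} gives
$\mu(4C_0L)\ge1-e^{-2C_0\mu(L)}\ge C_0\mu(L)\ge\mu(K)$.
\end{proof}

We come to the main step. Gaussian tilts were used by Brazitikos and E.~Milman \cite{BM} to derive lower deviation estimates from the thin-shell theorem. Here we tilt simultaneously by the norm of $K$, and at each time we apply the entropy projection of Csisz\'ar \cite{Cs} onto the measures with covariance at most $6I$. We work directly with the finite-dimensional dual problem.

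\begin{lemma}\label{key}
Let $\mu$ be an even $\log$-concave probability measure, and let $K,L$ be symmetric convex bodies with $\Cov\mu_K=I$ and $\Cov\mu_L\le6I$. Assume that for some $j\ge1$
$$
\mu(2K)\le e^j\mu(K)\qquad\text{and}\qquad\mu(L)\ge e^{-j}\mu(K).
$$
Then $\E_{\mu_L}|x|^2\ge n-C\psi j\sqrt n$.
\end{lemma}

\begin{proof}
Since $\mu_K$ is isotropic, the support function of $K$ is at least $1$ on the sphere. Thus $B_2^n\subseteq K$ and $\|\cdot\|_K$ is $1$-Lipschitz. The function $t\mapsto\mu(tK)$ is nondecreasing and $\log$-concave, so $\mu(tK)\le e^{jt}\mu(K)$ for all $t>0$. Let $\nu$ be the restriction of $\mu/\mu(K)$ to the convex hull of $K\cup L$. Then
\begin{equation}\label{laplace}
\int e^{-2j\|x\|_K}d\nu=\int_0^\infty2je^{-2jt}\nu(tK)\,dt\le2.
\end{equation}
Put $s=\psi j/\sqrt n$. For $\tau\in[0,1]$ and a positive semidefinite matrix $A$, define
$$
\Phi(\tau,A)=-\ln\int\exp\big(-2j(1-\tau)\|x\|_K-\tau s|x|^2-\langle Ax,x\rangle\big)d\nu-6\tr A
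$$
and $\Lambda(\tau)=\max_{A\ge0}\Phi(\tau,A)$. Restricting the integral to $B_2^n$, we see that $\Phi(\tau,A)+5\tr A$ is bounded above. Therefore the maximum is attained at some $A_\tau$ in a fixed compact set, and $\Lambda$ is continuous.

Let $\eta_\tau$ be the probability measure obtained by normalizing the integrand at $A=A_\tau$. It is even and $\log$-concave. The derivative of $\Phi(\tau,\cdot)$ at $A_\tau$ in a direction $\theta\otimes\theta$, $|\theta|=1$, equals $\E_{\eta_\tau}\langle x,\theta\rangle^2-6$ and cannot be positive. Hence $\Cov\eta_\tau\le6I$.

\begin{claim}\label{smooth}
Let $g(x)=s|x|^2-2j\|x\|_K$. Then $\Lambda(1)\ge\Lambda(0)+\E_{\eta_0}g-C\psi^2j^2$.
\end{claim}

\noindent{\it Proof of Claim \ref{smooth}.}
By \eqref{poinc} and \eqref{thin}, $\Var_{\eta_\tau}g\le b:=C\psi^2j^2$ for every $\tau$. Fix $\tau_0\in[0,1]$. The continuous function $H(\tau)=\Lambda(\tau)+b\tau^2$ lies above the smooth function $\Phi(\tau,A_{\tau_0})+b\tau^2$ and touches it at $\tau_0$. The second derivative of this minorant at $\tau_0$ is $2b-\Var_{\eta_{\tau_0}}g>0$. So the difference of $H$ and an affine function never has a local maximum in $(0,1)$, which means that $H$ is convex. Taking $\tau_0=0$ shows that $H'(0+)\ge\E_{\eta_0}g$, and the claim follows.

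\smallskip

Next we compare $\eta_0$ with $\mu_K$. By \eqref{laplace}, $\Lambda(0)\ge\Phi(0,0)\ge-\ln2$. Since $\nu(K)=1$ and $\mu_K$ is isotropic,
$$
\E_{\mu_K}\ln\frac{d\mu_K}{d\eta_0}=2j\,\E_{\mu_K}\|x\|_K-5\tr A_0-\Lambda(0)\le2j+\ln2.
$$
Combining \eqref{poinc} with the entropy inequality $\E_{\mu_K}v\le\E_{\mu_K}\ln(d\mu_K/d\eta_0)+\ln\E_{\eta_0}e^v$, we get
$$
|\E_{\mu_K}u-\E_{\eta_0}u|\le C\psi j
$$
for every $1$-Lipschitz $u$. Take $u=\|x\|_K$ and $u=|x|$, and note that $\E_{\mu_K}|x|\ge\sqrt n-\psi$. This yields
$$
\E_{\eta_0}\|x\|_K\le C\psi j,\qquad\E_{\eta_0}|x|^2\ge n-C\psi j\sqrt n.
$$
By Claim \ref{smooth}, it follows that $\Lambda(1)\ge sn-C\psi^2j^2$.

On the other hand, restrict the integral defining $\Phi(1,A_1)$ to $L$ and apply Jensen's inequality. Since $\Cov\mu_L\le6I$,
$$
\Lambda(1)\le-\ln\nu(L)+s\,\E_{\mu_L}|x|^2\le j+s\,\E_{\mu_L}|x|^2.
$$
Comparing the two bounds and dividing by $s$ proves Lemma \ref{key}.
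\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\varepsilon=a\psi/\sqrt n$, where $a\ge\sqrt{n_0}$ is a large absolute constant to be chosen. By parts (ii) and (iii) of Lemma \ref{one}, we may assume that $\mu(L)\le1/2$ and $\varepsilon\le1$. In particular $n\ge n_0$.

Suppose that $\mu(K)>\mu((1+\varepsilon)L)$, and put $\kappa=\mu(K)/\mu(L)\le C_0$. By \eqref{ls2}, $\kappa>1+\varepsilon/4$, so $\ln\kappa\ge\varepsilon/5$. Now apply Lemma \ref{one}(i) to the pair $2K,2L$; this is our only use of $r=2$. Together with the $\log$-concavity of $t\mapsto\mu(tL)$, it gives
$$
\mu(2K)\le C_0\,\mu(2L)\le C_0\,\mu(L)\left(\frac{\mu((1+\varepsilon)L)}{\mu(L)}\right)^{1/\varepsilon}\le C_0\,\kappa^{1/\varepsilon}\mu(K).
$$
Let $j=1+\ln C_0+\varepsilon^{-1}\ln\kappa$. Then $j\le C\varepsilon^{-1}\ln\kappa$, so
\begin{equation}\label{jsize}
\frac{\psi j}{\sqrt n}\le\frac{C\ln\kappa}{a}\le\frac{C\ln C_0}a.
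\end{equation}
Here and below the constants do not depend on $a$.

Put $\mu_K$ in isotropic position. Then $\Cov\mu_L\le6I$ by Lemma \ref{one}(i), and Lemma \ref{key} gives
$$
R^2:=\E_{\mu_L}|x|^2\ge n\left(1-\frac{C\psi j}{\sqrt n}\right)\ge\frac n2
$$
if $a$ is large. By Jensen's inequality, $\E_{\mu_K}|x|^{-1}\ge n^{-1/2}$. Hence \eqref{avg} and Lemma \ref{mom} imply
$$
\kappa\le\sqrt n\,\E_{\mu_L}|x|^{-1}\le C^{1/k}\frac{\sqrt n}{R}.
$$
Taking logarithms and using \eqref{jsize}, we get $\ln\kappa\le C\psi j/\sqrt n\le C'a^{-1}\ln\kappa$. Since $\kappa>1$, this is a contradiction when $a>C'$.
\end{proof}

\section{The case of radial densities}\label{radial}

In this section $\mu$ is a probability measure with density $e^{-\phi(|x|)}$, where $\phi:[0,\infty)\to\R$ is convex and nondecreasing. Derivatives are taken from the right.

\begin{theorem}\label{rot}
If symmetric convex bodies $K,L$ satisfy \eqref{hyp} for such a measure $\mu$ and for $r=1$, then
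$$
\mu(K)\le\mu\big((1+C/n)L\big).
$$
On the other hand, for all large $n$ and every such $\mu$ on $\R^n$, there are symmetric convex bodies $K,L$ which satisfy \eqref{hyp} for all $r>0$, while $\mu(K)>\mu\big((1+\frac1{10n})L\big)$.
\end{theorem}

Let $F$ and $G$ be the distribution functions of the probability densities on $(0,\infty)$ proportional to $t^{n-1}e^{-\phi(t)}$ and $t^{n-2}e^{-\phi(t)}$, respectively. Let $R$ be the point where the first density is maximal. Then $\phi'\le(n-1)/R$ on $(0,R)$ and $\phi'\ge(n-1)/R$ on $(R,\infty)$. Since $\E_\mu|x|\phi'(|x|)=n$, it follows that $\E_\mu|x|\le3R$. The first density increases on $(0,R)$, so $\mu(|x|\ge R/2)\ge1/2$.

\begin{lemma}\label{ray}
For every $t>0$ we have $F(t)\le G(t)\le F\big(\frac n{n-1}(t+\frac R{n-2})\big)$.
\end{lemma}

\begin{proof}
The first inequality holds because the ratio of the two densities is monotone. For the second, let $\ell(t)=\frac n{n-1}(t+\frac R{n-2})$. Since $\phi'(\ell(t))\ge\phi'(t)$,
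$$
\frac d{dt}\ln\frac{F'(\ell(t))}{G'(t)}\le\frac{t-R}{t(t+R/(n-2))}-\frac{\phi'(t)}{n-1}.
$$
This is nonpositive for $t\le R$, and at most $1/t-1/R$ for $t>R$. So if $Y$ has distribution function $F$, the variable $\ell^{-1}(Y)$, conditioned to be positive, is stochastically dominated by the law $G$. Removing the conditioning only makes it smaller.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rot}]
We will choose a small absolute constant $\delta<1/8$ and then a large absolute constant $a\ge8$. Let $\varepsilon=a/n$. By Lemma \ref{one}(iii) we may assume that $n\ge a$. Put $L_1=(1+\varepsilon/2)L$ and $L_2=(1+\varepsilon)L$. We will show that $\mu(K)\le\mu(L_2)$.

If $a$ is large, Lemma \ref{ray} gives $G(t)\le F((1+\varepsilon/2)t)$ for $t\ge\delta R$. Writing \eqref{avg} in polar coordinates, we get
\begin{equation}\label{short}
\mu(K)\le\int G(\rho_K)\,d\sigma\le\int G(\rho_L)\,d\sigma\le\mu(L_1)+S,
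\end{equation}
where $S=\int_{\{\rho_L<\delta R\}}G(\rho_L)\,d\sigma$.

Let $V(t)=|L_2\cap tB_2^n|$ and $p(t)=tV'(t)/V(t)\in[0,n]$. By the (B)-theorem of Cordero-Erausquin and Rotem \cite{CR}, applied to the uniform measure on the ball, $s\mapsto|e^sL_2\cap B_2^n|$ is $\log$-concave. Equivalently, $p$ is nonincreasing. We also have
$$
\mu(L_2)=\int_0^\infty V'e^{-\phi}\,dt,\qquad\mu(sL_2)=\int_0^\infty s^nV(t/s)\phi'(t)e^{-\phi(t)}\,dt,
$$
and $t\phi'(t)\le n/2$ for $t\le R/2$. There are two cases.

Suppose first that $p(R/2)<3n/4$. On the set $\{p\ge3n/4\}\subseteq(0,R/2)$ we have $V\phi'\le\frac23V'$. Therefore
$$
\frac d{ds}\mu(sL_2)\Big|_{s=1}=\int_0^\infty(n-p)V\phi'e^{-\phi}\,dt\ge\frac n4\int_{\{p<3n/4\}}V\phi'e^{-\phi}\,dt\ge\frac n{12}\mu(L_2).
$$
By $\log$-concavity, the derivative of $\ln\mu(sL)$ is at least $n/24$ on $[1,1+\varepsilon]$. Hence $\mu(L_2)\ge e^{a/24}\mu(L)\ge C_0\mu(L)\ge\mu(K)$ for large $a$.

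Suppose now that $p(R/2)\ge3n/4$, and let $W=Ve^{-\phi}$. Then $t^{-n/4}W(t)$ is nondecreasing on $(0,R/2]$. Since $V'e^{-\phi}=pW/t$, integration over $[R/4,R/2]$ gives $\mu(L_2)\ge cnW(R/4)$. Using $\E_\mu|x|^{-1}\ge1/(3R)$, we obtain
$$
S\le3R\int_0^{\delta R}\frac{nW(t)}{t^2}\,dt\le C(4\delta)^{n/4-1}\mu(L_2).
$$
If $S=0$, we are done by \eqref{short}. Otherwise the inradius of $L$ is less than $\delta R$, so $L_1\subseteq\{|\langle x,\theta\rangle|\le2\delta R\}$ for some unit vector $\theta$. A spherical cap $\{\langle\cdot,\theta\rangle\ge1/2\}$ has $\sigma$-measure at least $3^{-n}$, and $\mu(|x|\ge R/2)\ge1/2$. Thus $1-\mu(L_1)\ge3^{-n}/2$. Now \eqref{ls2} and $\mu(L_2)\le2^n\mu(L_1)$ give
$$
\mu(L_2)-\mu(L_1)\ge\frac{6^{-n}}{4n}\,\mu(L_2).
$$
For a small enough $\delta$ this exceeds $S$ for all $n\ge8$, and \eqref{short} gives $\mu(K)\le\mu(L_2)$.

For the lower bound we use the construction of \cite{Z3,LZ}. Let $Q$ be the centered cube of volume $1$. By Ball's theorem \cite{Ba}, its hyperplane sections have volume at most $\sqrt2$. Let $B$ be the centered ball whose central sections have volume $\sqrt2$; then $|B|\to\sqrt{2/e}$. Among sets of given volume in $\xi^\perp$, a centered ball has the largest measure, so $Q$ and $B$ satisfy \eqref{hyp} for all $r$. Since $e^{1/10}\sqrt{2/e}<1$, we have $|Q|>|(1+\frac1{10n})B|$ for large $n$. It remains to take $K=tQ$ and $L=tB$ with $t$ small.
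\end{proof}

\section{The examples}\label{examples}

We first show that the dilate in Theorem \ref{main} cannot be omitted.

\begin{theorem}\label{nodil}
For $n=d^2+1$ with $d$ large enough, there are an even $\log$-concave probability measure $\mu$ on $\R^n$ and symmetric convex bodies $K,L$ which satisfy \eqref{hyp} for $r=1$, while $\mu(K)>\mu(1.01L)$.
\end{theorem}

We need a convex body which is contained in another one, but has larger variance in every direction. A failure of monotonicity for the determinant of the covariance was found by Rademacher \cite{Ra}. We need in addition a gap independent of the dimension, and nearly Gaussian marginals in all directions.

\begin{lemma}\label{matrix}
There are symmetric convex bodies $D\subseteq M\subset\R^{d^2}$, whose uniform probability measures have covariances $s_D^2I$ and $s_M^2I$, such that as $d\to\infty$:
\begin{enumerate}
\item[(i)] $\lim s_D/s_M>1.02$ and $|D|/|M|\to0$;
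\item[(ii)] if $X$ is uniform on $W\in\{D,M\}$, the density of $\langle X,\theta\rangle/s_W$ tends to the standard Gaussian density, uniformly on $\R$ and uniformly over unit vectors $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $\R^{d^2}$ with the real $d\times d$ matrices, and let $m_p(X)$ be the average of the $p$-th powers of the singular values of $X$. Let $O$ be the unit ball of the operator norm, and put
$$
M=\{X:m_4(X)\le0.38\},\qquad D=O\cap M.
$$
We use the limit laws for Schatten balls of Kabluchko, Prochno and Th\"ale \cite{KPT}. Let $Y$ have the arcsine law on $[-1,1]$, and let $Z$ be independent and uniform on $[0,1]$. For $X$ uniform on $O$, the empirical law of the singular values converges weakly, in probability, to the law of $|Y|$. For $X$ uniform on $M$ the limit is the law of $\beta|Y|Z^{1/4}$ (a folded Ullman law), where $\beta$ makes the fourth moment equal to $0.38$.

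Since $\E Y^2=1/2$ and $\E Y^4=3/8<0.38$, we get $|D|/|O|\to1$, and $m_2\to1/2$ in probability on $D$. On $M$ the fourth moments are bounded, so $m_2\to\frac4{3\sqrt3}\sqrt{0.38}<0.475$ in probability. These limits differ, hence $|D|/|M|\to0$. Both bodies are invariant under $X\mapsto UXV$ for orthogonal $U,V$, so their covariances are scalar, with $s_W^2=\E m_2/d$. As $0.5/0.475>1.02^2$, this proves (i).

Let $U,V$ be independent Haar orthogonal matrices. Then $\langle X,\theta\rangle$ has the law of $\tr(UXV\theta^T)$. By a theorem of Meckes \cite{Me}, for each fixed matrix $A\ne0$ the variable $\sqrt d\,\tr(UA)/|A|$ is within $C/d$ of a standard Gaussian in total variation. Here $|A|$ is the Hilbert--Schmidt norm. Diagonalizing $\theta^T\theta$, we see that $|XV\theta^T|^2$ is a convex combination of variables $|Xv|^2$ with $v$ uniform on $\mathbb S^{d-1}$. Given $X$, each of them has mean $m_2(X)$ and variance at most $2m_4(X)/d$. Thus $\langle X,\theta\rangle/s_W$ converges in law to a standard Gaussian along every sequence of directions. For $\log$-concave densities this implies uniform convergence \cite{CS}, and (ii) follows.
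\end{proof}

\begin{proof}[Proof of Theorem \ref{nodil}]
Let $\mu$ be uniform on $[-1,1]\times M$, and put
$$
K=[-1,1]\times D,\qquad L=[-h,h]\times M,\qquad h=\frac{|D|}{1.02\,|M|}.
$$
Then $h\to0$ and $\mu(K)=1.02\,\mu(L)>\mu(1.01L)$. Write $\xi=(a,b\theta)$ with $a,b\ge0$ and $|\theta|=1$. Let $p_K$ and $p_L$ be the densities at $0$ of $\langle x,\xi\rangle$ under $\mu_K$ and $\mu_L$. We must show that $p_L\ge1.02\,p_K$.

If $a\sqrt h\le bs_M$, then Lemma \ref{matrix}(ii) gives, uniformly in $\xi$,
$$
p_L=\frac{1+o(1)}{\sqrt{2\pi}\,bs_M},\qquad p_K\le\frac{1+o(1)}{\sqrt{2\pi}\,bs_D},
$$
and Lemma \ref{matrix}(i) applies. Otherwise the variance of $\langle x,\xi\rangle$ under $\mu_L$ is at most $2ha^2$. Then $p_L\ge1/(a\sqrt{24h})$ by \eqref{hens}, while $p_K\le1/(2a)$.
\end{proof}

\begin{remark}
The density in Theorem \ref{nodil} can be taken positive, continuous and dependent only on a norm, as in \cite{LZ}. Indeed, let $P=[-1,1]\times M$ and use a density proportional to $\exp(-s(\|x\|_P-1)_+)$. It is constant on $K\cup L$, and the measure tends to $\mu$ as $s\to\infty$.
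\end{remark}

Our second construction shows that the rate $1/n$ of Theorem \ref{rot} is not available in general.

\begin{theorem}\label{sharp}
For all large $n$ there are an even, compactly supported, $\log$-concave probability measure $\mu$ on $\R^n$ and symmetric convex bodies $K,L$ which satisfy \eqref{hyp} for all $r>0$, while $\mu(K)>\mu\big((1+c/\sqrt n)L\big)$.
\end{theorem}

The starting point is a strong counterexample to the classical problem in one fixed dimension.

\begin{lemma}\label{base}
There are $m$ and a symmetric convex body $D\subset\R^m$ with the same volume as $B=B_2^m$ such that, for all $\theta\in\mathbb S^{m-1}$ and $\lambda>0$, we have $|D\cap\theta^\perp|<|B\cap\theta^\perp|$,
$$
\int_D\langle w,\theta\rangle^2dw>\int_B\langle w,\theta\rangle^2dw,\qquad\int_De^{-\lambda\langle w,\theta\rangle^2}dw<\int_Be^{-\lambda\langle w,\theta\rangle^2}dw.
$$
\end{lemma}

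\begin{proof}
Take $D$ from Lemma \ref{matrix}, with $m=d^2$ large. Balls minimize the second moment for given volume, so the ball of volume $|D|$ has covariance at most $s_M^2I\le(s_D/1.02)^2I$. Let $X$ be uniform on $D/s_D$, and let $Y$ be uniform on the ball with covariance $1.02^{-2}I$. By scaling and monotonicity in the radius, it suffices to prove the three inequalities for the laws of $X$ and $Y$. The one for second moments is clear. The marginal densities of both vectors converge uniformly to Gaussian densities, which gives the one for sections.

Suppose that the last inequality fails along a sequence $(d,\theta,\lambda)$ with $d\to\infty$ and $\lambda\to\ell\in[0,\infty]$. If $0<\ell<\infty$, the two expectations tend to $(1+2\ell)^{-1/2}$ and $(1+2\ell/1.02^2)^{-1/2}$. If $\ell=\infty$, their ratio tends to $1/1.02$. If $\ell=0$, they equal $1-\lambda+O(\lambda^2)$ and $1-\lambda/1.02^2+O(\lambda^2)$, because the fourth moments are bounded. Each case gives a contradiction.
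\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Fix $m,D,B$ as in Lemma \ref{base}, and $T\ge2$ with $2D\subseteq TB$. Constants below may depend on these fixed objects. We will choose a small $\alpha>0$ and then let $N=n-m$ be large; the constants do not depend on $\alpha$ or $N$. Points of $\R^n$ are written as $(w,y)\in\R^m\times\R^N$. The idea is to make $|w|$ positively correlated with $|y|$. This enlarges the sections of a cylinder over $B$, compared with those of a cylinder over $D$, by a relative amount of order $N^{-1/2}$.

Let $R=\sqrt{N-2}$, and let $\pi$ be the probability measure on $[0,R]$ with density proportional to $z^{N-2}e^{-z^2/2}$. This density is increasing, and a change of variables gives
\begin{equation}\label{double}
\pi[0,2z]\ge2^{N-1}e^{-3N/8}\pi[0,z]\ge e^{cN}\pi[0,z],\qquad z\le R/2.
\end{equation}
Fix a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Define $\tau(z)$ as $\chi(z-R)$ minus the constant which makes $\int z\tau(z)\,d\pi=0$. Then $|\tau|\le1$. Under $\pi$, the variable $z-R$ converges in law to the density proportional to $e^{-x^2}$ on $(-\infty,0]$. So the covariance of $\tau(z)$ and $z$, which is at least $\pi[R-1,R]\,\pi[0,R-2]$, is bounded below by a positive constant. This covariance equals $-\int z\,d\pi\int\tau\,d\pi$, and hence
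\begin{equation}\label{gain}
\int\tau\,d\pi\le-c/\sqrt N.
\end{equation}

Let $\mu$ be the probability measure on $TB\times RB_2^N$ with density proportional to
$$
e^{-\alpha|w|^2-|y|^2/2}\big(1+\alpha^2|w|^2\tau(|y|)\big).
$$
The logarithm of the last factor has Hessian of norm at most $C\alpha^2$, so $\mu$ is $\log$-concave for small $\alpha$. By the choice of $\tau$, its $w$-marginal has density proportional to $e^{-\alpha|w|^2}$ on $TB$. Since $|D|=|B|$, we can choose $\zeta\in[1,1+C\alpha]$ so that
$$
\int_{\zeta D}e^{-\alpha|w|^2}dw-\int_Be^{-\alpha|w|^2}dw=\frac{\alpha^3}{\sqrt N}.
$$
Put $K=\zeta D\times RB_2^N$ and $L=B\times2RB_2^N$. Then $\mu(K)\ge(1+c\alpha^3/\sqrt N)\mu(L)$, while $\mu(tL)\le t^m\mu(L)$ for $t\ge1$. Since $m$ and $\alpha$ are fixed, this gives the desired inequality between the measures.

It remains to verify \eqref{hyp}. For $r\ge T$ the body $rL$ contains the support of $\mu$, so let $0<r\le T$. Fix $\theta\in\mathbb S^{m-1}$, put $q=(N-3)/2$, and for $\lambda\ge0$, $|u|\le\alpha^2$ define
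$$
J_W(r,\lambda,u)=\int_W\left(1-\frac{\lambda\langle w,\theta\rangle^2}q\right)_+^qe^{-\alpha r^2|w|^2}\big(1+ur^2|w|^2\big)\,dw.
$$
Let $\Delta=J_{\zeta D}-J_B$, and note that $|\Delta|\le C$.

\begin{claim}\label{local}
There is a constant $\lambda_0>0$ such that, for small $\alpha$, large $N$ and all $\theta,r,u$ as above:
\begin{enumerate}
\item[(a)] if $\lambda\le4\lambda_0$, then $J_B(r,\lambda,u)\ge c$ and $\Delta(r,\lambda,u)\le\Delta(1,0,u)+C\alpha(1-r)_+$;
\item[(b)] if $\lambda\ge\lambda_0$, then $\Delta(r,\lambda,u)\le0$.
\end{enumerate}
\end{claim}

\noindent{\it Proof of Claim \ref{local}.}
For $\lambda\le1$ the bound $J_B\ge c$ is clear, and
$$
\frac{\partial\Delta}{\partial\lambda}=-\int(1_D-1_B)\langle w,\theta\rangle^2dw+O(\lambda+\alpha),
$$
$$
\frac{\partial\Delta}{\partial(r^2)}\Big|_{\lambda=0}=-\alpha\int(1_D-1_B)|w|^2dw+O(\alpha^2).
$$
By Lemma \ref{base}, both derivatives are negative when $\lambda\le4\lambda_0$ and $\lambda_0,\alpha$ are small. The second one is $O(\alpha)$. This proves (a).

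The ratio of the integrals of $e^{-\lambda\langle w,\theta\rangle^2}$ over $D$ and over $B$ extends continuously to $(\lambda,\theta)\in[\lambda_0,\infty]\times\mathbb S^{m-1}$. By Lemma \ref{base} and compactness, it is at most $1-c$ there. Both integrals are at least $c/\sqrt\lambda$. Since $(1-x^2/q)_+^q\to e^{-x^2}$ in $L_1(\R)$, passing to the kernel in $J_W$ changes them by $o(1)/\sqrt\lambda$. The remaining weights are $1+O(\alpha)$, and replacing $D$ by $\zeta D$ costs a factor of at most $\zeta^m$. This proves (b).

\smallskip

By continuity we may assume that $\xi=(a\theta,b\theta')$ with $|\theta'|=1$ and $b>0$. Given $|y|=z$, the density of $\langle y,\theta'\rangle$ at $x$ is a constant multiple of $z^{-1}(1-x^2/z^2)_+^q$. Put
$$
\lambda(z)=\frac{qa^2r^2}{b^2z^2},\qquad u(z)=\alpha^2\tau(z),\qquad r_1=\min\{r,1\},\qquad r_2=\min\{2r,1\}.
$$
Up to a common positive factor, the section of $rL$ has measure $\int_0^{r_2R}J_B(r,\lambda(z),u(z))\,d\pi$, and the section of $rK$ has measure at most $\int_0^{r_1R}J_{\zeta D}(r,\lambda(z),u(z))\,d\pi$. In the second expression we have dropped the restriction $|w|\le T$. Thus it is enough to prove that
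\begin{equation}\label{goal}
\int_0^{r_1R}\Delta(r,\lambda(z),u(z))\,d\pi\le\int_{r_1R}^{r_2R}J_B(r,\lambda(z),u(z))\,d\pi.
\end{equation}

If $\lambda(r_1R)\ge\lambda_0$, the left-hand side is nonpositive by (b). Otherwise (a) applies for all $z\ge r_1R/2$, and the right-hand side is at least $c\,\pi[r_1R,r_2R]$. For $r\le1/2$, inequality \eqref{goal} now follows from \eqref{double} and $|\Delta|\le C$.

Let $r>1/2$, so that $r_2=1$, and put $v=\pi[r_1R,R]$. Since the density of $\pi$ increases, $v\ge1-r_1$. We have
$$
\Delta(1,0,u)=\frac{\alpha^3}{\sqrt N}+uQ,\qquad Q=\int(1_{\zeta D}-1_B)|w|^2e^{-\alpha|w|^2}dw\in[c,C].
$$
Hence $|\Delta(1,0,u(z))|\le C\alpha^2$, and for small $\alpha$ inequality \eqref{gain} gives
$$
\int_0^R\Delta(1,0,u(z))\,d\pi\le\frac{\alpha^3-c\alpha^2}{\sqrt N}\le-\frac{\alpha^3}{\sqrt N}.
$$
By \eqref{double}, the range $z<r_1R/2$ has $\pi$-measure at most $e^{-cN}$. Using (a) on the remaining range, we see that the left-hand side of \eqref{goal} is at most
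$$
Ce^{-cN}-\frac{\alpha^3}{\sqrt N}+C\alpha^2v+C\alpha(1-r_1)\le C'\alpha v
$$
for large $N$. The right-hand side is at least $cv$. So \eqref{goal} holds when $\alpha$ is small, and the proof is complete.
\end{proof}

\end{document}
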